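# THE MINIMUM MEAN INTEGRATED SQUARE ERROR WHEN THE MODULUS OF THE CHARACTERISTIC FUNCTION IS KNOWN

Claude

*Autonomous unpublished manuscript*

The best kernel estimate of a density is determined by the modulus of the characteristic function. The minimax mean integrated square error of arbitrary estimates which are given this modulus exactly is evaluated for bounded densities on $R^d$ with $L^2$ smoothness $s$ and log moment generating function $O(1+|y|^\rho)$. Up to a logarithmic factor it is $n^{-2s/(2s+\min(d,\rho))}$. For compact support and $s\ge\frac12$ it has exactly the one-dimensional order in every dimension. On the line, a single estimate which is not given the modulus has error of smaller order than the best kernel estimate, at every compactly supported $L^2$ density whose characteristic function decreases algebraically.

*AMS subject classifications.* Primary 62G07; secondary 62C20, 32A15.

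*Key words and phrases.* Density estimation, optimal kernel, order of consistency, phase retrieval, entire characteristic functions.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a square integrable density $f$ on $R^d$. The mean integrated square error (M.I.S.E.) of an estimate $\hat f$ is $J(\hat f,f)=E_f\|\hat f-f\|^2$, where $\|\cdot\|$ is the $L^2$ norm. For a function or signed measure $\mu$ write $\Phi_\mu(z)=\int e^{iz\cdot x}\,d\mu(x)$. Watson and Leadbetter (1963) minimized the M.I.S.E. over all estimates $n^{-1}\sum K(x-X_i)$ with $K\in L^2$. Their calculation, which is the same in every dimension, gives

$$J_n^*=(2\pi)^{-d}\int\frac{|\Phi_f(t)|^2(1-|\Phi_f(t)|^2)}{1+(n-1)|\Phi_f(t)|^2}\,dt .$$

Both the minimum and the minimizing kernel are determined by $|\Phi_f|$.

Davis (1977) took $J_n^*$ as the standard of optimality. She proved that the Fourier integral estimate, with the best cutoff, comes within a factor two of it when $d=1$ and $|\Phi_f|$ is monotone. Later work has sought to reach such standards from the data. Dalelane (2005) and Rigollet (2006) imitate the best kernel with monotone transform, Efromovich (2008) treats blockwise shrinkage, and Ammous, Dedecker and Duval (2023) threshold the sample characteristic function in $R^d$.

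This paper examines the standard itself. If $|\Phi_f|$ is known, or equivalently the distribution of $X_1-X_2$, how small can the M.I.S.E. be made by an estimate of any form?

For $s>0$ and $\rho\ge1$, let $\mathcal F$ be the class of densities such that

$$f\le A,\qquad \int_{|t|>\lambda}|\Phi_f|^2\le A\lambda^{-2s}\ \ (\lambda\ge1),\qquad \log\int e^{y\cdot x}f(x)\,dx\le A(1+|y|^\rho)\ \ (y\in R^d).$$

The last condition means bounded support when $\rho=1$. For $\rho>1$ it means tail probabilities $O(\exp(-c|x|^{\rho/(\rho-1)}))$, so $\rho=2$ is the sub-Gaussian case. Define

$$J_n^\circ(f)=\inf_{\hat f}\,\sup\{J(\hat f,g):\ g\in\mathcal F,\ |\Phi_g|=|\Phi_f|\text{ on }R^d\}.$$

The optimal kernel estimate is one of the competitors, so $J_n^\circ(f)\le J_n^*$.

THEOREM 1.1. *Let $d\ge1$, $s>0$, $\rho\ge1$ and $\kappa=\min(d,\rho)$, and let $A\ge A_0(d,s,\rho)$. There is a constant $C$ such that, for all large $n$,*

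$$(\log n)^{-C}\,n^{-2s/(2s+\kappa)}\le\sup_{f\in\mathcal F}J_n^\circ(f)\le C\,n^{-2s/(2s+\kappa)} .$$

*If $\kappa=1$ and $s\ge\frac12$, the logarithmic factor may be replaced by a positive constant.*

Thus the dimension in the usual rate $n^{-2s/(2s+d)}$ is replaced by a number fixed by the tails, whenever that number is smaller. It is one for compact support and two for sub-Gaussian tails, however large $d$ may be. Kernel estimates cannot realize this gain. For example, if $f$ is proportional to $(1-|x|^2)_+^{s-1/2}$, $s\ge\frac12$, the asymptotic form of the Bessel functions gives $J_n^*\asymp n^{-2s/(2s+d)}$.

The upper bound is proved in Section 2 and the lower bounds in Sections 3 and 4. Section 5 shows that, for compactly supported densities in the algebraic class studied by Davis, the order of $J_n^*$ can be improved without knowing $|\Phi_f|$.

Recovery of $f$ from $|\Phi_f|$ alone is the phase retrieval problem, surveyed by Grohs, Koppensteiner and Rathmair (2020). Two of its classical ideas are used here. In one dimension, solutions arise by reflecting zeros of $\Phi_f$ (Walther, 1963). In several dimensions, whole irreducible factors must be reflected; see Hayes (1982) for finite arrays, and Sanz and Huang (1983) and Rosenblatt (1984) for continuous objects. That theory describes the solutions and gives conditions for uniqueness. Theorem 1.1 requires the metric entropy of the solution set for every modulus, together with nonnegative examples of nearly maximal entropy under each tail condition. To my knowledge these are new.

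Throughout, $c$ and $C$ denote positive constants which may change from line to line, and $|x|_\infty=\max|x_j|$.

**2. Order of consistency for a given modulus.** The following facts about entire functions on $C^d$ will be used (Lelong and Gruman, 1986; Chirka, 1989).

The zero set of an entire function $G$ with $G(0)=1$ is a locally finite union of irreducible hypersurfaces $Z_j$, along which $G$ vanishes to orders $m_j$. Orders add under multiplication. If two entire functions have the same order along every irreducible hypersurface which meets an open ball, their quotient is holomorphic and has no zeros in that ball.

Let $\nu_j(a,r)$ be the $(2d-2)$-dimensional volume of $Z_j\cap\{|z-a|<r\}$, divided by the volume of a ball of radius $r$ in $C^{d-1}$. (For $d=1$ it is the number of points.) Lelong's inequality states that $\nu_j(a,r)\ge1$ if $a\in Z_j$. Jensen's formula states that $\int_0^r\sum_jm_j\nu_j(0,u)\,du/u$ equals the mean of $\log|G|$ on $|z|=r$.

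In the next two statements $\mathcal H$ is a set of densities whose characteristic functions are entire and have the same modulus $|\Phi|$ on $R^d$. The numbers $\lambda>0$ and $\Lambda\ge2$ satisfy

$$\log\int e^{y\cdot x}g(x)\,dx\le\Lambda\qquad(|y|\le16\lambda,\ g\in\mathcal H).\tag{2.1}$$

Constants depend only on $d$.

LEMMA 2.1. *For $0<\delta\le\frac12$, the set $\mathcal H$ can be divided into at most $\exp\{C(\Lambda+\log^{d+1}(1/\delta))\}$ classes, within each of which*

$$|\Phi_g(t)-\Phi_{g'}(t)|\le\delta|\Phi(t)|\qquad(t\in R^d,\ |t|\le\lambda).$$

PROOF. The entire function $G(z)=\Phi_g(z)\Phi_g(-z)$ equals $|\Phi|^2$ on $R^d$, so it is the same for all $g\in\mathcal H$. By (2.1), $\log|\Phi_g|\le\Lambda$ on $|z|\le16\lambda$.

If $Z_j$ meets the ball $B=\{|z|<4\lambda\}$, Lelong's inequality gives $\nu_j(0,u)\ge4^{2-2d}$ for $8\lambda\le u\le16\lambda$. Jensen's formula then gives

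$$\sum_{Z_j\cap B\ne\emptyset}m_j\le C\Lambda .$$

The order of $\Phi_g$ along $Z_j$ lies between $0$ and $m_j$. First classify the members of $\mathcal H$ by their orders along those $Z_j$ which meet $B$. There are at most $\prod(m_j+1)\le e^{C\Lambda}$ classes.

Fix $h$ in one class. For every $g$ in that class, $\Phi_g=\Phi_he^{u}$ with $u$ holomorphic in $B$ and $u(0)=0$. Equality of the moduli makes $u$ purely imaginary at real points.

On the sphere $|z|=3\lambda$, the function $\log|\Phi_g|$ has nonnegative mean and is at most $\Lambda$. Its mean absolute value is therefore at most $2\Lambda$, and that of $\operatorname{Re}u$ is at most $4\Lambda$. Poisson's formula gives $|\operatorname{Re}u|\le C\Lambda$ on $|z|\le2\lambda$. By the Borel–Carathéodory inequality on complex lines through $0$, the homogeneous term of degree $j$ in $u$ is at most $C\Lambda2^{-j}$ in modulus on $|z|\le\lambda$.

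Hence on the real ball $|t|\le\lambda$, $u$ is within $\delta/4$ of a polynomial of degree at most $C\log(\Lambda/\delta)$ and supremum norm at most $C\Lambda$. These polynomials lie in a space of dimension at most $C\log^d(\Lambda/\delta)$. By comparison of volumes they can be divided into $\exp\{C\log^{d+1}(\Lambda/\delta)\}$ sets of diameter at most $\delta/2$.

Within each resulting subclass $|e^u-e^{u'}|\le|u-u'|\le\delta$ on the real ball. Since $\log^{d+1}\Lambda\le C\Lambda$, the lemma follows. ∎

THEOREM 2.1. *Suppose also that every member of $\mathcal H$ is bounded by $A$. For $n\ge2$ there is an estimate $\hat f$ such that*

$$\sup_{g\in\mathcal H}J(\hat f,g)\le C\Big\{\int_{|t|>\lambda}|\Phi(t)|^2dt+\frac{A(\Lambda+\log^{d+1}n)}n\Big\}.$$

PROOF. Apply Lemma 2.1 with $\delta=1/n$ and choose one density from each class, obtaining $g_1,\dots,g_M$. For the true density $g$ there is an $i$ with

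$$\|g_i-g\|^2\le An^{-2}+4\int_{|t|>\lambda}|\Phi|^2 .$$

Let $P_n$ and $P$ denote the sample mean and the expectation. Let $\hat f$ minimize $\|g_j\|^2-2P_ng_j$. Then

$$\|\hat f-g\|^2\le\|g_i-g\|^2+2(P_n-P)(\hat f-g_i).$$

The variable $(g_j-g_i)(X_1)$ is bounded by $A$ and has variance at most $A\|g_j-g_i\|^2$. By Bernstein's inequality, with probability at least $1-Me^{-x}$,

$$2(P_n-P)(g_j-g_i)\le\tfrac14\|g_j-g_i\|^2+CAx/n\qquad\text{for all }j .$$

On this event $\|\hat f-g\|^2\le3\|g_i-g\|^2+CAx/n$. Integration in $x$ completes the proof. ∎

For support in the unit ball one may take $\Lambda=2+16\lambda$. The bound then has, in any dimension, the form of the one-dimensional M.I.S.E. of the Fourier integral estimate, apart from the logarithmic term.

For the class $\mathcal F$, take $\lambda=n^{1/(2s+\rho)}$ and $\Lambda\asymp\lambda^\rho$. This gives $J_n^\circ(f)\le Cn^{-2s/(2s+\rho)}$. The Fourier integral estimate over $|t|\le\lambda$ has M.I.S.E. at most $C(\lambda^d/n+\lambda^{-2s})$, which gives $J_n^\circ(f)\le Cn^{-2s/(2s+d)}$. The upper bound of Theorem 1.1 is proved.

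The lower bounds use a form of Assouad's (1983) lemma.

LEMMA 2.2. *Let densities $f_\epsilon$ be indexed by at least three quarters of the vertices of a discrete cube. Let $m$ of the coordinates be assigned disjoint sets $T_1,\dots,T_m\subset R^d$. Suppose that whenever two indices differ only in the $j$th of these coordinates,*

$$\int_{T_j}|\Phi_{f_\epsilon}-\Phi_{f_{\epsilon'}}|^2\ge\Delta,\qquad \int(f_\epsilon^{1/2}-f_{\epsilon'}^{1/2})^2\le1/n .$$

*Then every estimate satisfies $\max_\epsilon J(\hat f,f_\epsilon)\ge cm\Delta$.*

PROOF. For such a pair, the laws of the sample have Hellinger affinity at least $(1-1/2n)^n\ge\frac12$. The minimum of their densities thus has integral at least $\frac18$. So the two expected square errors of $\Phi_{\hat f}$ on $T_j$ add to at least $\Delta/16$. At least half the edges in each direction have both ends in the index set. Sum over these edges and over $j$, and use Parseval's relation. ∎

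**3. Densities with compact support.** Here one modulus serves for all $n$.

THEOREM 3.1. *Let $s\ge\frac12$, $d\ge1$, $\rho\ge1$, and let $A$ be sufficiently large. There is a compactly supported $f\in\mathcal F$ with $J_n^\circ(f)\ge cn^{-2s/(2s+1)}$ for all large $n$. If $d=1$, it may be chosen so that $|\Phi_f(t)|\asymp|t|^{-s-1/2}$ as $|t|\to\infty$.*

PROOF. First let $d=1$, and put $p=s+\frac12\ge1$. Let $\vartheta\ge0$ be smooth, equal to one near $0$, and supported in $[-\frac12,\frac12]$. Choose positive constants so that

$$g=g_1+g_2,\qquad g_1(x)=c_1x_+^{p-1}\vartheta(x),\qquad g_2(x)=c_2(1-x^2)_+^{2p-1}$$

is a density. Then $|\Phi_{g_1}(t)|\sim c|t|^{-p}$ and $\Phi_{g_2}(t)=O(|t|^{-2p})$. Put

$$f(x)=\tfrac23g(x)+\tfrac16g(x-1)+\tfrac16g(x+1).$$

Thus $\Phi_f(t)=\Phi_g(t)(2+\cos t)/3$, and $f(x)\ge c(2-|x|)^{2p-1}$ on $[-2,2]$.

The zeros of $2+\cos z$ are $(2j+1)\pi\pm ih$, where $\cosh h=2$. Fix an integer $r>2p$ and define Prouhet's signs $e_j=\pm1$ by $\prod_{l=0}^{r-1}(1-x^{2^l})=\sum e_jx^j$. Let

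$$b(t)=\frac{t-\pi-ih}{t-\pi+ih},\qquad U(t)=\prod_{j=0}^{2^r-1}b(t-2\pi j)^{e_j}.$$

The rational function $U$ is nonconstant and has modulus one on the line. For large $|t|$, $\log U$ is an $r$-fold difference of $\log b$. Hence $|U(t)-1|\le C(1+|t|)^{-r-1}$.

Let $D$ be a positive multiple of $2^{r+1}\pi$ and put $\lambda=Dm$. Define

$$U_l(t)=U(t-Dl)/U(-t-Dl),\qquad m<l\le2m .$$

Then $U_l(0)=1$ and $U_l(-t)=\overline{U_l(t)}$. The poles of the $U_l$ are simple and distinct, and all are zeros of $2+\cos z$. By the Paley–Wiener theorem, for $\epsilon\in\{0,1\}^m$ the function $\Phi_f\prod U_l^{\epsilon_l}$ is the transform of a real function $f_\epsilon$ with integral one. The part arising from $g_1$ is supported in $[-\frac32,\frac32]$, and the part arising from $g_2$ in $[-2,2]$.

Suppose $\epsilon,\epsilon'$ differ only at $l$, and write $f_\epsilon-f_{\epsilon'}=\Delta_1+\Delta_2$ accordingly. Then $|\Phi_{\Delta_i}|\le|\Phi_{g_i}||U_l-1|$. Fourier inversion gives, with constants independent of $D$ and $m$,

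$$\sup|\Delta_1|\le C\lambda^{-p},\qquad \sup|\Delta_2^{(j)}|\le C\lambda^{j-2p}\quad(0\le j\le2p).$$

These derivatives are continuous on the whole line. Taylor's formula at $\pm2$, with $j=\lfloor2p\rfloor$, gives

$$|\Delta_2(x)|\le C\lambda^{-2p}\min\{1,\lambda(2-|x|)\}^j\le Cf(x)/\lambda .$$

Also $|\Delta_1|\le Cf/\lambda$, since $f\ge c$ on $[-\frac32,\frac32]$. Changing coordinates one at a time yields $|f_\epsilon-f|\le Cf/D$. Fix $D$ so that this is at most $f/2$. All the $f_\epsilon$ are then densities in $\mathcal F$ with modulus $|\Phi_f|$.

The squared Hellinger distance of neighbors is at most $C\int(\Delta_1^2+\Delta_2^2)/f\le C\lambda^{-2p}$. For large $m$, the squared distance of their transforms on $[Dl,Dl+1]$ is at least $c\lambda^{-2p}$. Take $m$ to be the integer part of a large multiple of $n^{1/2p}$. Lemma 2.2 gives the lower bound $cn^{-1+1/2p}=cn^{-2s/(2s+1)}$.

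For $d>1$, multiply all the densities by one smooth compactly supported density in the remaining variables. ∎

**4. Characteristic functions of finite order.** This section proves the general lower bound. Replacing $\rho$ by $\kappa$ and $A$ by $A/2$ only shrinks $\mathcal F$, so assume $1\le\rho\le d$.

Reflecting one factor of a convolution does not change the modulus of its transform. We shall construct nearly $R^\rho$ signed factors, each acting on its own part of a frequency region of radius about $R$. A further common factor will make the convolutions nonnegative while preserving the tail condition.

Let $S$ be a large integer, and put

$$\sigma=\max(\rho,2),\qquad \alpha=\sigma/(\sigma-1),\qquad R=S^{\sigma/\rho}\ge S .$$

Let $k$ be the least odd integer exceeding $(\log S)^2$, and let $N$ be the greatest even integer with $N^d\le(S/k^4)^\sigma$. Constants depend only on $d,s,\rho$. A bound $e^{-ck}$ absorbs any fixed power of $S$.

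On the torus $R^d/2\pi Z^d$, let $\langle u\rangle$ be the distance from $u$ to $0$. Let $\Gamma$ be the grid of $N^d$ points whose coordinates are odd multiples of $\pi/N$. Let $\Gamma_+$ be the half with first coordinate in $(0,\pi)$. Put $a=N^{-2d}$ and

$$q(z)=\Big(\sum_{j=1}^d(2-2\cos z_j)\Big)^d,\qquad Q_\gamma(z)=\frac{(q(z-\gamma)+ia)(q(z+\gamma)-ia)}{q(\gamma)^2+a^2}.$$

Then $Q_\gamma(0)=1$, and $Q_\gamma(-u)=\overline{Q_\gamma(u)}$ for real $u$. For $\epsilon\in\{-1,1\}^{\Gamma_+}$ let

$$V_\epsilon(z)=\prod_{\gamma\in\Gamma_+}Q_\gamma(\epsilon_\gamma z).$$

LEMMA 4.1. *For real $u$, $c\le|V_\epsilon(u)|\le C$. There is $c_0>0$ such that, for $z=u+iy$ with $|y|\le c_0$,*

$$\prod_{\gamma\in\Gamma_+}\big(|Q_\gamma(\epsilon_\gamma z)|+N^{-5d}\big)\le C\exp(CN^d|y|^d).$$

PROOF. We have $q(u)\asymp\langle u\rangle^{2d}$. For $|y|\le1$, the derivatives of $q$ of order $j\le2d$ at $z$ are $O((\langle u\rangle+|y|)^{2d-j})$. Hence, if $c_0$ is small, $1/N\le b\le1$ and $|y|\le c_0b$, then

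$$|q(z)-q(u)|\le\tfrac12(q(u)+b^{2d}).$$

On this tube $\ell_b=\log(q+b^{2d})$ is holomorphic and periodic. Its derivatives of order $d+1$ are $O((\langle u\rangle+b)^{-d-1})$, and so have $L^1$ norm $O(1/b)$ in $u$. The Fourier coefficient of $\ell_b(\cdot+iy)$ at $j\ne0$ is therefore $O(b^{-1}|j|^{-d-1})$.

The mean $I(b)$ of this function does not depend on $y$, by Cauchy's theorem. Moreover $I(b)-I(0)$ is the mean of $\log(1+b^{2d}/q)$, which is $O(b^d)$. Summation over $\Gamma$ retains only the coefficients with $j\in NZ^d$. Thus

$$\sum_{\gamma\in\Gamma}\ell_b(z-\gamma)=N^dI(0)+O((Nb)^d).\tag{4.1}$$

Put $r_\gamma=(1+\langle u-\gamma\rangle/b)^{-2d}$, so that $\sum_\Gamma r_\gamma\le C(Nb)^d$. Since $a\le b^{2d}$,

$$|q(z-\gamma)\pm ia|\le|q(z-\gamma)+b^{2d}|\,e^{Cr_\gamma}.\tag{4.2}$$

When $y=0$ and $b=1/N$, the reverse inequality holds with $e^{-Cr_\gamma}$.

The numerator of $V_\epsilon(z)$ is $\prod_\Gamma(q(z-\gamma)\pm ia)$ for some choice of signs. At real points its modulus is therefore $\exp(N^dI(0)+O(1))$. The denominator is its value at $0$. This proves the first assertion.

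For complex $z$, take $b=\max(1/N,|y|/c_0)$. Then (4.2) gives a majorant for each $|Q_\gamma(\epsilon_\gamma z)|$, and by (4.1) their product is at most $\exp(C(Nb)^d)$. Each majorant is at least $cN^{-4d}$. Adding $N^{-5d}$ to each changes the product by a bounded factor. ∎

The next step makes every factor almost constant near the origin. Put

$$\varphi(z)=(\sin^kz_1,\dots,\sin^kz_d).$$

Functions on $Z^d$ are identified with measures. Let $\beta_v$ be the centered binomial law on $Z^d$ with transform $\prod_j\cos^{2v}(t_j/2)$.

LEMMA 4.2. *There are real functions $w_\epsilon$ on $Z^d$, vanishing for $|x|_\infty>k^2N^d$, whose transforms $W_\epsilon$ have the following properties.*

(a) *For real $t$, $|W_\epsilon(t)|$ does not depend on $\epsilon$, and $W_\epsilon(t)=V_\epsilon(\varphi(t))+O(e^{-ck})$.*

(b) *$|W_\epsilon(t+iy)-1|\le e^{-ck}$ if $|t|_\infty\le\frac12$ and $|y|\le k^{-2}$.*

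(c) *If $d\ge2$, then $|W_\epsilon(t+iy)|\le C\exp\{(S|y|/k)^\sigma\}$ for all real $t,y$.*

(d) *$\beta_v*w_\epsilon\ge\beta_v$ for every integer $v\ge kN^d$.*

PROOF. For $|y|\le1/k$, $\varphi(t+iy)$ is bounded and $|\operatorname{Im}\varphi(t+iy)|\le2k|y|$. Thus $|Q_\gamma\circ\varphi|\le CN^{4d}$ there. Its Fourier coefficients are real and are bounded by $CN^{4d}e^{-|x|/k}$. Let $h_\gamma$ consist of those with $|x|_\infty\le k^2$. Then

$$|\Phi_{h_\gamma}-Q_\gamma\circ\varphi|\le e^{-ck}\qquad(|y|\le k^{-2}).\tag{4.3}$$

If also $|t|_\infty\le\frac12$, then $|\varphi|\le C2^{-k}$, and so $|Q_\gamma\circ\varphi-1|\le e^{-ck}$. For real $t$ with $\frac12<|t|_\infty\le\pi$ we have $\Phi_{\beta_k}(t)\le e^{-ck}$. Fourier inversion now gives

$$\delta_\gamma:=\max|\beta_k*h_\gamma-\beta_k|\le e^{-ck}.$$

Put

$$w_\gamma=h_\gamma+\delta_\gamma1\{|x|_\infty\le k^2+2k\}.$$

The convolution of the added term with $\beta_k$ is nonnegative. It equals $\delta_\gamma$ throughout the support of $\beta_k*h_\gamma-\beta_k$. Hence $\beta_k*w_\gamma\ge\beta_k$, and the same holds for the reflection of $w_\gamma$. Also (4.3) remains true for $w_\gamma$, with a smaller $c$.

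Let $w_\epsilon$ be the convolution of the functions $w_\gamma(\epsilon_\gamma\,\cdot)$. Convolving the inequalities just obtained gives (d). Multiplying the transforms gives (b), and also (a), since $|Q_\gamma|\ge cN^{-4d}$ at real points.

For $|y|\le k^{-2}$, Lemma 4.1 gives $|W_\epsilon|\le C\exp\{CN^d(k|y|)^d\}$. For all $y$, boundedness on $R^d$ and the size of the support give $|W_\epsilon|\le C\exp(CN^dk^2|y|)$, by the Phragmén–Lindelöf theorem. If $d\ge2$ then $1\le\sigma\le d$, and the two bounds together give

$$|W_\epsilon(t+iy)|\le C\exp\{CN^d(k^2|y|)^\sigma\}.$$

The choice of $N$ yields (c). ∎

Define a positive measure on $Z^d$ by

$$\psi=\sum_{\tau=1}^Se^{-\tau^\sigma}\beta_{v_\tau},\qquad v_\tau=\lceil S^2\tau^{\sigma-2}\rceil .$$

LEMMA 4.3. *For every $\epsilon$:*

(i) *$\psi*w_\epsilon\ge\psi/2$;*

(ii) *$|w_\epsilon(x)|\le e^{-ck}\psi(x)$ for $|x|>R$;*

(iii) *$\sum_xe^{y\cdot x}(\psi*w_\epsilon)(x)\le C\exp\{C(R|y|)^\rho\}$ for all $y$.*

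PROOF. The standard entropy bound for binomial coefficients gives, for $|x|_\infty\le v$,

$$(2v+1)^d\beta_v(x)\ge\inf_ye^{-x\cdot y}\Phi_{\beta_v}(iy)\ge e^{-2|x|^2/v}.\tag{4.4}$$

Also $|\Phi_{\beta_v}(t+iy)|\le e^{v|y|^2/4}$.

Write $\xi=|x|/S$. If $|x|\le S^\sigma$, choose $\tau=\max(1,\lceil\xi^{\alpha-1}\rceil)\le S$. Then $|x|\le v_\tau$ and $|x|^2/v_\tau\le\tau^\sigma$. Hence

$$\psi(x)\ge S^{-C}\exp(-C_1\xi^\alpha)\qquad(|x|\le S^\sigma).\tag{4.5}$$

(i) By Lemma 4.2(d), only the terms with $v=v_\tau<kN^d$ need attention. For such a term $(\tau/S)^{\sigma-2}<k^{1-4\sigma}$. This forces $\sigma>2$, so that (c) applies, and $\tau\le S/k^4$. Put $D=\beta_v*w_\epsilon-\beta_v$. It is enough to show

$$e^{-\tau^\sigma}|D(x)|\le e^{-ck}\psi(x).\tag{4.6}$$

The function $D$ vanishes for $|x|>S^\sigma$. For every $y$,

$$|D(x)|\le e^{-x\cdot y}\sup_t|\Phi_{\beta_v}(t-iy)|\,|W_\epsilon(t-iy)-1|.\tag{4.7}$$

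Suppose first that $\xi\le k\tau^{\sigma-1}$. Take the minimizing $y$ in (4.4), given by $x_j=v\tanh(y_j/2)$. Then $|y|\le3k\tau/S\le k^{-2}$. For $|t|_\infty\le\frac12$ use (b). For $\frac12<|t|_\infty\le\pi$, the identity $|\cos(t+iy)|^2=\cosh^2y-\sin^2t$ gives

$$|\Phi_{\beta_v}(t-iy)|\le e^{-cv}\Phi_{\beta_v}(iy),$$

while (c) gives $|W_\epsilon(t-iy)|\le C\exp\{(3\tau)^\sigma\}\le C\exp(Cv/k^8)$. Since $v\ge S^2$, (4.7) and (4.4) yield $|D(x)|\le e^{-ck}\beta_v(x)$. This implies (4.6).

Suppose next that $\xi>k\tau^{\sigma-1}$. Take $y$ in the direction of $x$ with $S|y|=(C_1+2)\xi^{\alpha-1}$. Then

$$x\cdot y=(C_1+2)\xi^\alpha,\qquad v|y|^2\le Ck^{\alpha-2}\xi^\alpha,\qquad (S|y|/k)^\sigma\le Ck^{-\sigma}\xi^\alpha .$$

As $\alpha<2$, (4.7) and (c) give $|D(x)|\le C\exp\{-(C_1+1)\xi^\alpha\}$. Since $\xi^\alpha\ge k$, (4.6) follows from (4.5).

(ii) The function $w_\epsilon$ vanishes for $|x|>S^\sigma$, which settles the case $\rho=1$. If $\rho>1$ then $d\ge2$. Apply (c) with $S|y|=k\xi^{\alpha-1}$, as in (4.7), to obtain $|w_\epsilon(x)|\le C\exp\{-(k-1)\xi^\alpha\}$. Compare this with (4.5), noting that $\xi\ge1$.

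(iii) The positive measure $\psi*w_\epsilon$ has bounded mass and is supported in $|x|\le CS^\sigma$. The sum in (iii) is thus at most $C\exp(CS^\sigma|y|)$. Since $S^\sigma=R^\rho$, this suffices if $\rho=1$ or $|y|\ge1$.

Otherwise use $v_\tau|y|^2/4\le\frac12\tau^\sigma+\frac12(S|y|)^\sigma$ together with (c). These bound the sum by $C\exp(CS^\sigma|y|^\sigma)$, and $|y|^\sigma\le|y|^\rho$. ∎

THEOREM 4.1. *If $1\le\rho\le d$, $s>0$ and $A$ is sufficiently large, then for all large $n$,*

$$\sup_{f\in\mathcal F}J_n^\circ(f)\ge(\log n)^{-C}n^{-2s/(2s+\rho)}.$$

PROOF. *The effect of one reflection.* Let $\Gamma_0=\Gamma\cap[\frac14,\frac34]^d$, which has at least $cN^d$ points. Suppose $\epsilon,\epsilon'$ differ only at $\gamma\in\Gamma_0$. For real $u$,

$$|V_\epsilon(u)-V_{\epsilon'}(u)|=2|V_\epsilon(u)||\sin\theta(u)|,\qquad \theta(u)=\arctan\frac a{q(u-\gamma)}-\arctan\frac a{q(u+\gamma)} .$$

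Let

$$T_\gamma=\{t\in[0,\pi/2]^d:\ a\le q(\varphi(t)-\gamma)\le2a\}.$$

These sets are disjoint, since the condition places $\varphi(t)$ within $2/N$ of $\gamma$. The Jacobian of $\varphi$ is at most $k^d$. Hence, by Lemmas 4.1 and 4.2(a),

$$|T_\gamma|\ge c(kN)^{-d},\qquad |W_\epsilon-W_{\epsilon'}|\ge c\ \text{ on }T_\gamma.\tag{4.8}$$

On $[-1,1]^d$ we have $|\theta(u)|\le C\sum_\pm\prod_j(1+N|u_j\pm\gamma_j|)^{-2}$. The derivative of $\sin^kt$ is bounded away from zero, uniformly in $k$, where $\frac18\le|\sin^kt|\le\frac78$. Elsewhere $|\sin^kt\pm\gamma_j|\ge\frac18$. Integration in each coordinate gives

$$\int_{[-\pi,\pi]^d}|W_\epsilon-W_{\epsilon'}|^2\le CN^{-d}.\tag{4.9}$$

*A spreading factor.* There is a function $\chi$ on $Z^d$, equal to $\pm M^{-1/2}$ at the $M\asymp R^d$ points with $|x|\le R$ and zero elsewhere, such that:

1. $|\Phi_\chi|\le k$ on $R^d$;
2. $\max|\chi*w_\epsilon|\le kM^{-1/2}$ for all $\epsilon$ in a set $\mathcal E$ containing at least three quarters of the cube;
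3. $\int_{T_\gamma}|\Phi_\chi|^2\ge\frac12|T_\gamma|$ for all $\gamma$ in a set $\Gamma_1\subset\Gamma_0$ of size at least $|\Gamma_0|/24$.

To see this, choose the signs independently at random. Hoeffding's inequality, applied on a grid of polynomial size in $R$, shows that the first property holds with probability tending to one.

By Parseval's relation $\sum w_\epsilon^2\le C$. So for each $\epsilon$ the second inequality fails with probability at most $R^Ce^{-ck^2}$. By Markov's inequality the second property also holds with probability tending to one.

Finally, $|T_\gamma|^{-1}\int_{T_\gamma}|\Phi_\chi|^2$ has mean one and second moment at most three. By the Paley–Zygmund inequality it is at least $\frac12$ with probability at least $\frac1{12}$. The third property therefore holds with probability at least $\frac1{24}$.

*The densities.* Let $K$ be a smooth compactly supported density which is positive on $|x|\le3+d^{1/2}$. Let $L$ be a smooth density supported in the unit ball, with $|\Phi_L|\ge\frac12$ on $[0,\pi/2]^d$, and put $L_R(x)=R^dL(Rx)$. Write $\mu^R$ for the image of a measure $\mu$ under $x\mapsto x/R$. With $\eta=R^{-s-d/2}/k$, define for $\epsilon\in\mathcal E$

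$$g_\epsilon=K*(\psi*w_\epsilon)^R,\qquad h_\epsilon=\eta L_R*(\chi*w_\epsilon)^R,\qquad f_\epsilon=(g_\epsilon+h_\epsilon)/Z .$$

Here $Z=\int(g_\epsilon+h_\epsilon)$ is independent of $\epsilon$ and lies between two positive constants. We have

$$Z\Phi_{f_\epsilon}(Rt)=\{\Phi_K(Rt)\Phi_\psi(t)+\eta\Phi_L(t)\Phi_\chi(t)\}W_\epsilon(t).\tag{4.10}$$

Thus all the $\Phi_{f_\epsilon}$ have the same modulus, and $\int|t|^{2s}|\Phi_{f_\epsilon}|^2\le C$.

By Lemma 4.3(i), $\frac12K*\psi^R\le g_\epsilon\le C$. Since $\psi\ge e^{-1}\beta_{S^2}$, Chebyshev's inequality shows that $\psi^R$ has mass at least $1/2e$ in $|x|\le d^{1/2}$. Hence $g_\epsilon\ge c$ on $|x|\le3$. The second property of $\chi$ gives $|h_\epsilon|\le CR^{-s}$.

At points with $|x|>3$, only the values of $w_\epsilon$ outside the ball of radius $R$ contribute to $h_\epsilon$. Since $|\eta L_R*\chi^R|\le CK$, Lemma 4.3(ii) gives

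$$|h_\epsilon(x)|\le e^{-ck}K*\psi^R(x)\qquad(|x|>3).\tag{4.11}$$

It follows that $|h_\epsilon|\le g_\epsilon/2$ everywhere. So $f_\epsilon$ is a bounded density, and $f_\epsilon\ge c$ on $|x|\le3$. Lemma 4.3(iii) supplies the tail condition. Thus $f_\epsilon\in\mathcal F$ when $A\ge A_0(d,s,\rho)$.

*The lower bound.* Let $\epsilon,\epsilon'\in\mathcal E$ differ only at $\gamma\in\Gamma_1$. By Lemma 4.2(b) and the rapid decrease of $\Phi_K$, $\|g_\epsilon-g_{\epsilon'}\|=O(R^{-j})$ for every $j$. The same holds in $L^1$, since the supports have radius at most $R^C$.

By (4.9), periodicity and the rapid decrease of $\Phi_L$, we have $\|h_\epsilon-h_{\epsilon'}\|^2\le CR^{-2s}N^{-d}$. Together with (4.11), these bounds give

$$\int(f_\epsilon^{1/2}-f_{\epsilon'}^{1/2})^2\le C\|f_\epsilon-f_{\epsilon'}\|^2+\int_{|x|>3}|f_\epsilon-f_{\epsilon'}|\le CR^{-2s}N^{-d}.$$

By (4.8), (4.10) and the third property of $\chi$,

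$$\int_{RT_\gamma}|\Phi_{f_\epsilon}-\Phi_{f_{\epsilon'}}|^2\ge cR^{-2s}k^{-d-2}N^{-d}.$$

Now $N^d\asymp R^\rho k^{-4\sigma}$. Choose $S$ so that $R\asymp n^{1/(2s+\rho)}(\log n)^{C_2}$, with $C_2$ large enough to make the Hellinger bound at most $1/n$. Lemma 2.2, applied to the coordinates in $\Gamma_1$, gives the lower bound $cR^{-2s}k^{-d-2}$. ∎

Theorems 2.1, 3.1 and 4.1 together prove Theorem 1.1.

**5. Moduli which decrease algebraically.** Let $d=1$. In the terminology of Watson and Leadbetter, $\Phi_f$ decreases algebraically of degree $p$ if $|t|^p|\Phi_f(t)|$ has a finite positive limit. They showed that for $p>\frac12$ the sequence $n^{1-1/2p}J_n^*$ then has a finite positive limit. Davis showed that the Fourier integral estimate attains this order.

Estimates which keep only large coefficients are known to improve on linear ones under spatially inhomogeneous smoothness (Donoho, Johnstone, Kerkyacharian and Picard, 1996). The next proof shows that, for compact support, algebraic decrease itself forces the necessary sparsity.

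THEOREM 5.1. *There is a sequence of estimates $\tilde f_n$, constructed from the sample alone, such that*

$$J(\tilde f_n,f)/J_n^*\to0$$

*for every compactly supported density on the line whose characteristic function decreases algebraically of some degree $p>\frac12$. The convergence is uniform over densities with the same modulus and with support in the same bounded interval.*

PROOF. Let $f$ be supported in $[-L,L]$ and write $\Phi=\Phi_f$. In the upper half plane $(z+i)^pe^{iLz}\Phi(z)$ has polynomial growth, and it is bounded on the real line. The Phragmén–Lindelöf theorem and symmetry give

$$|\Phi(z)|\le C(1+|z|)^{-p}e^{L|\operatorname{Im}z|},$$

where $C$ depends only on the modulus.

As $t\to\infty$, the functions $z\mapsto\Phi(t+z)/\Phi(t)$ therefore form a normal family. Any limit $F$ has exponential type at most $L$, has modulus one on the line, and satisfies $F(0)=1$. Since $F(z)\overline{F(\bar z)}=1$, it has no zeros. By Hadamard's theorem $F(z)=e^{ixz}$ with $x$ real. Hence, for each fixed $\ell$,

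$$\inf_x\sup_{0\le u\le\ell}|\Phi(t+u)/\Phi(t)-e^{ixu}|\to0\qquad(t\to\infty).\tag{5.1}$$

The argument allows $f$ to vary with $t$, provided $|\Phi|$ and $L$ are fixed. This will give the uniformity.

*The candidates.* Let $\ell\le\mu\le\lambda$ be powers of two in $[1,n]$, and put $r=\lceil\ell^{1/4}\rceil$. Form the sample characteristic function from the first half of the sample. Keep it on $[0,\mu)$, and replace it by zero on $[\lambda,\infty)$.

Divide $[\mu,\lambda)$ into intervals $I$ of length $\ell$. On each, expand it in the basis $\ell^{-1/2}e^{2\pi ijt/\ell}$, $j\in Z$, and keep the $r$ coefficients of largest modulus. Extend by conjugate symmetry and invert. Call the resulting estimate $g$.

Let $a_j(x)$ be the $j$th coefficient of $e^{itx}$ on $I$. Then

$$|a_j(x)|^2\le\ell\min\{1,4|\ell x-2\pi j|^{-2}\},\qquad \sum_j|a_j(x)|^2=\ell,\qquad \int|a_j(x)|^2dx=2\pi .$$

By the first relation and (5.1), for fixed $\ell$ and large $\mu$ the best $r$-term approximation to $\Phi$ on $I$ has square error at most $Cr^{-1}\int_I|\Phi|^2$.

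Let $\xi_j$ be the error of the $j$th sample coefficient, and let $v_j=E|a_j(X_1)|^2$. Schwarz's inequality gives $v_j^2\le2\pi\int|a_j|^2f^2$, so $\sum v_j^2\le2\pi\ell\|f\|^2$. Therefore

$$\sum_jE|\xi_j|^4\le C\sum_j(v_j^2/n^2+\ell v_j/n^3)\le C\ell/n^2,$$

and $E\max|\xi_j|^2\le C\ell^{1/2}/n$.

Pair each of the best $r$ indices which is omitted with one selected in its place. The true coefficient at the former exceeds that at the latter in modulus by at most $2\max|\xi_j|$. So the square error on $I$ is at most twice the best $r$-term error plus $9r\max|\xi_j|^2$. Summation gives

$$J(g,f)\le C\{\mu/n+\ell^{-1/4}(\mu^{1-2p}+\lambda/n)+\lambda^{1-2p}\}.\tag{5.2}$$

*The selection.* List the candidates as $g_1,\dots,g_M$, with cutoffs $\lambda_j$; here $M\le C\log^3n$. Let $P'$ denote the mean over the second half of the sample, and let $\tilde f_n$ minimize

$$\|g_j\|^2-2P'g_j+\lambda_j/(n\log n).$$

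Fix $i$ and condition on the first half. For $h=g_j-g_i$ and $\nu=\lambda_i+\lambda_j$, we have $\sup|h|\le\nu^{1/2}\|h\|$ and $\int h^2f\le\nu^{1/2}\|h\|^2\|f\|$. Put

$$Y_j=(P'-P)h/(\nu^{1/4}\|h\|),$$

with $Y_j=0$ if $h=0$. Then $EY_j^4\le C/n^2$, and

$$2(P'-P)h\le\tfrac14\|h\|^2+\nu/(n\log n)+4Y_j^4\,n\log n .$$

Comparing the criterion at $\tilde f_n$ and at $g_i$ gives

$$J(\tilde f_n,f)\le3J(g_i,f)+4\lambda_i/(n\log n)+C(\log n)^4/n.\tag{5.3}$$

Fix $\ell$ and a small $\delta>0$. Take $\mu$ and $\lambda$ within a factor two of $\delta n^{1/2p}$ and $n^{1/2p}/\delta$ respectively. By (5.2) and (5.3),

$$\limsup n^{1-1/2p}J(\tilde f_n,f)\le C\{\delta+\delta^{2p-1}+\ell^{-1/4}(\delta^{1-2p}+\delta^{-1})\}.$$

Let $\ell\to\infty$ and then $\delta\to0$. ∎

The existence of the limit of $|t|^p|\Phi_f(t)|$ matters. For $p\ge1$, Theorem 3.1 shows that the uniform conclusion can fail for every estimate if this function is only assumed to stay between two positive constants for large $|t|$.

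**6. Summary.** The quantity $J_n^*$ is the least M.I.S.E. which a kernel estimate can obtain from knowledge of $|\Phi_f|$. Other estimates can obtain much less. For the bounded densities in $\mathcal F$, the best order in the worst case is $n^{-2s/(2s+\min(d,\rho))}$, up to a logarithmic factor. No such factor is needed for compact support and $s\ge\frac12$; whether it can always be removed is not settled here.

The estimate of Section 2, like the optimal kernel, requires the exact modulus. No claim is made about its computation, or about its stability when the modulus is only approximately known. For compactly supported $L^2$ densities on the line with algebraically decreasing characteristic function, the modulus is not needed to improve on $J_n^*$. There every kernel estimate, the Fourier integral estimate included, has asymptotic efficiency zero relative to one estimate based on the sample alone.
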